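# Delete-One Cross-Validation of the Weight Bound Is Asymptotically Optimal for Single Hidden Layer Networks with Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) proved that feedforward networks can learn arbitrary regression functions and asked for a fully automatic, asymptotically optimal way to set their complexity. We give one for independent, identically distributed, bounded data. The network has one hidden layer of unrestricted width, and delete-one cross-validation selects the bound on the sum of its absolute output weights. With n observations and r inputs, the candidate bounds form a randomly shifted geometric grid extending almost to $n^{r/(2r+2)}$. The procedure is consistent for every distribution. If the targets are noisy on some absolutely continuous part of the input distribution, the ratio of its loss to that of the best candidate tends to one in probability, whatever the regression function. No uniqueness or stability of the fitted networks is assumed. The proof rests on a finite sample inequality for least squares over bounded convex classes, which bounds the error of delete-one cross-validation using the rate at which the class is learned from noiseless data.*

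**Keywords**—Cross-validation, Feedforward networks, Nonparametric regression, Asymptotic optimality, Convex least squares.

## 1. INTRODUCTION

White (1990) showed that least squares networks are consistent when the number of hidden units and a bound on the weights grow at suitable rates. He recommended delete-one cross-validation (Stone, 1974) for setting complexity, but his theorem holds for any selection rule confined between two prescribed sequences. It therefore does not show that cross-validation selects well. Among the problems he left open were full automation and asymptotic optimality in the sense of Li (1987). The latter means that the loss of the selected estimator, divided by the least loss among the candidates, tends to one.

We obtain both for independent data by cross-validating the weight bound and leaving the width free. Optimality needs a mild condition on the noise and inputs, and a grid of candidates specified in advance. It needs no condition on the regression function. The same conclusion holds for least squares over other norm balls whose metric entropy has a sharp exponent below two, in a sense made precise in section 4.

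The classical optimality theorems for delete-one cross-validation in regression concern estimators linear in the targets (Härdle & Marron, 1985; Li, 1987; Andrews, 1991). Oracle inequalities for general estimators require large validation sets (van der Vaart, Dudoit, & van der Laan, 2006).

Most delete-one theory for nonlinear estimators assumes stability or derives it from a strongly convex penalty (Bousquet & Elisseeff, 2002). Estimators of $\ell_1$ type generally lack uniform stability (Xu, Caramanis, & Mannor, 2012). For empirical risk minimizers, Kearns and Ron (1999) give bounds of the order of the uniform deviation, and Nachum, Urbanke, and Weinberger (2026) show that the reuse of data has a real cost. For the lasso, risk consistency is known (Homrighausen & McDonald, 2014), as is accuracy with Gaussian inputs of dimension proportional to the sample size (Zou, Auddy, Rahnama Rad, & Maleki, 2024).

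Our problem requires an error of smaller order than a loss that may itself be $o(n^{-1/2})$. We know of no earlier result giving this accuracy for networks or for general convex least squares.

Three ideas in the proof come from earlier work. The dyadic telescoping is modeled on the treatment of uniformly stable algorithms by Bousquet, Klochkov, and Zhivotovskiy (2020), which followed Feldman and Vondrák (2019). The distinction between noisy and noiseless complexity is emphasized by Mendelson (2015). The convexity of wide networks with bounded output weights was exploited by Barron (1993) and by Lee, Bartlett, and Williamson (1996).

## 2. HEURISTICS

Write $Y_t=\theta_o(X_t)+\varepsilon_t$, where $\theta_o(X_t)=E(Y_t|X_t)$. Let $\mu$ be the distribution of $X_t$ and $\|\cdot\|$ the norm of $L^2(\mu)$. Let $\hat\theta_n^\Delta$ be a least squares network whose absolute output weights sum to at most $\Delta$, and let $\hat\theta_{n(t)}^\Delta$ be one fitted without observation $t$. The loss and the cross-validated average squared error are

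$$L_n(\Delta)=\|\hat\theta_n^\Delta-\theta_o\|^2,\qquad C_n(\Delta)=n^{-1}\sum_{t=1}^n[Y_t-\hat\theta^\Delta_{n(t)}(X_t)]^2 .$$

With $g_t=(\hat\theta^\Delta_{n(t)}-\theta_o)(X_t)$ and $\bar\sigma_n^2=n^{-1}\sum_t\varepsilon_t^2$, we have

$$C_n(\Delta)=\bar\sigma_n^2+n^{-1}\sum_t g_t^2-2n^{-1}\sum_t\varepsilon_tg_t. \tag{2.1}$$

The first term does not involve $\Delta$, and the second should resemble $L_n(\Delta)$. The third has mean zero, but each $g_t$ depends on all the other errors. Least squares also determines the network only at the training inputs, whereas $g_t$ is evaluated elsewhere. Three observations control this term.

First, let $V$ be a bound on the order of the loss. By convexity, deleting $m$ observations changes the fit *at the retained inputs* by about $mV/n$ in mean square, at most.

Second, if two networks are close at the training inputs, their difference splits into two parts. One is about equally small in $L^2(\mu)$. The other is small in $L^1(\mu)$, and its size $e_1$ is the rate for learning the class from noiseless data. This size does not grow with $m$.

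Third, we can pass from deleting single observations to deleting pairs, then blocks of four, and so on. At block size $m$, the $L^2$ part of the change is averaged against $m$ fresh errors and contributes $(mV/n)^{1/2}m^{-1/2}=(V/n)^{1/2}$. The $L^1$ part contributes $e_1$. There are about $\log n$ steps.

Networks learn polynomially faster without noise than with it, so the total is small compared with $V$. Table 1 gives the resulting exponents, including the contribution of the second term in (2.1).

**TABLE 1. Exponents $a$ in bounds of order $n^{-a}$, ignoring logarithms, for fixed $\Delta$ and no approximation error**

| Number of inputs $r$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Loss | .667 | .600 | .545 | .524 |
| Error of cross-validation | .750 | .700 | .600 | .550 |

We must also show that the loss is not far below $V$. A network with weight to spare spends it on noise, so the loss can be unusually small only where a slight reduction of $\Delta$ greatly worsens the approximation of $\theta_o$. Such values of $\Delta$ are rare for every $\theta_o$, and a randomly shifted grid misses them.

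## 3. OPTIMALITY OF CROSS-VALIDATED CONNECTIONIST SIEVE ESTIMATORS

The results in this section are special cases of those in section 4. We call a sequence *negligible* if it is $o((\log n)^{-k})$ for every $k$.

ASSUMPTION A.1. *The pairs $(Y_t,X_t)$ are i.i.d. with values in $[0,1]\times[0,1]^r$, where $r\ge1$ is fixed.* □

DEFINITION 3.1. *Let $\psi$ be a continuous squashing function, that is, a continuous distribution function on $\mathbb R$. With $\tilde x=(1,x')'$, let $T(\psi,\Delta)$ consist of the functions*

$$x\mapsto\beta_0+\sum_{j=1}^q\beta_j\psi(\tilde x'\gamma_j),\qquad q\in\mathbb N,\quad\gamma_j\in\mathbb R^{r+1},\quad\sum_{j=0}^q|\beta_j|\le\Delta .$$

*Put*

$$A(\Delta)=\inf_{\theta\in T(\psi,\Delta)}\|\theta-\theta_o\|^2,\qquad\rho_n^2(\Delta)=\Delta^{2r/(2r+1)}\Big(\frac{\log n}{n}\Big)^{(r+1)/(2r+1)}.\qquad\square$$

The set $T(\psi,\Delta)$ is the union over $q$ of White's sieves $T(\psi,q,\Delta)$, and it is convex. By Carathéodory's theorem, $n+1$ hidden units reproduce the values of any member at $n$ inputs.

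ASSUMPTION A.2. *The network $\hat\theta_n^\Delta\in T(\psi,\Delta)$ has a sum of squared errors within $n^{-2}$ of the infimum over $T(\psi,\Delta)$. The same holds for $\hat\theta^\Delta_{n(t)}$ on the sample without observation $t$. Each is a measurable function of $\Delta$ and of the observations to which it is fitted.* □

Ties may be broken in any way, and differently for each $t$ and $\Delta$.

ASSUMPTION A.3. *The candidates are*

$$G_n=\{\exp((j+U)\delta_n):j=0,1,\dots\}\cap[1,\bar\Delta_n].$$

*Here $U\in[0,1]$ is independent of the data, $(\log n)^{-k_0}\le\delta_n\le1$ for some $k_0$, $\bar\Delta_n\to\infty$, and $\bar\Delta_nn^{-r/(2r+2)}$ is negligible.* □

One choice, which uses no knowledge of the distribution, is

$$\delta_n=1/\log n,\qquad\bar\Delta_n=n^{r/(2r+2)}\exp(-\sqrt{\log n}). \tag{3.1}$$

For $r\ge2$ this range eventually contains White's weight bounds, which are $o(n^{1/4})$. Let $\hat\Delta_n$ be the smallest minimizer of $C_n$ over $G_n$.

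THEOREM 3.2. *Given Assumptions A.1–A.3,*

$$E\max_{\Delta\in G_n}\frac{|C_n(\Delta)-\bar\sigma_n^2-L_n(\Delta)|}{A(\Delta)+\rho_n^2(\Delta)}\quad\text{is negligible.} \tag{3.2}$$

*Further, $L_n(\hat\Delta_n)\xrightarrow{p}0$.* □

Optimality requires some noise and a random shift.

ASSUMPTION A.4. (i) *The measure $\mathrm{var}(Y_t|X_t=x)\,\mu(dx)$ has a nonzero absolutely continuous part with respect to Lebesgue measure.* (ii) *$U$ is uniform on $[0,1]$.* □

Part (i) holds whenever $X_t$ has a density and $Y_t$ is not a function of $X_t$. Binary targets and heteroskedasticity are allowed. Our main result for networks follows.

THEOREM 3.3. *Given Assumptions A.1–A.4,*

$$\max_{\Delta\in G_n}\Big|\frac{C_n(\Delta)-\bar\sigma_n^2}{L_n(\Delta)}-1\Big|\xrightarrow{p}0,\qquad\frac{L_n(\hat\Delta_n)}{\min_{\Delta\in G_n}L_n(\Delta)}\xrightarrow{p}1.\qquad\square \tag{3.3}$$

The benchmark is the best realized loss among the candidates, each fitted to the whole sample. Rates of convergence follow without further tuning.

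COROLLARY 3.4. *Suppose Assumptions A.1–A.4 hold with the choice (3.1).*

(i) *If $A(\Delta)=0$ for some $\Delta$, then $L_n(\hat\Delta_n)=O_p\big((\log n/n)^{(r+1)/(2r+1)}\big)$.*

(ii) *If $\theta_o$ is Hölder of order $s$, with $1/2<s<(r+1)/2$, then $L_n(\hat\Delta_n)=O_p\big((\log n/n)^{2s/(2s+r)}\big)$.* □

Case (i) includes the class of Barron (1993). The rate in (ii) is minimax apart from the logarithm (Stone, 1982).

## 4. THEORETICAL FOUNDATIONS

Let $\Theta$ be a class of measurable functions. We call it *separable* if it has a countable subset such that every member of $\Theta$ is a pointwise limit of a sequence from that subset.

An *entropy bound* for $\Theta$ is a nonincreasing function $H:(0,\infty)\to[1,\infty)$ with the following property. For any $2n$ inputs and any $\tau>0$, the restriction of $\Theta$ to those inputs is covered by at most $e^{H(\tau)}$ balls of radius $\tau$ in the maximum norm.

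For $S\subset\{1,\dots,n\}$ put $Q_S(\theta)=\sum_{t\in S}[Y_t-\theta(X_t)]^2$. A *fit to $S$* is a member of $\Theta$ that depends measurably on the observations in $S$ alone and minimizes $Q_S$ to within $n^{-2}$.

THEOREM 4.1. *Let $(Y_t,X_t)$, $t=1,\dots,n$, be i.i.d., with $n\ge8$, $0\le Y_t\le1$, and $X_t$ in any measurable space. Let $\Theta$ be a convex separable class that contains $0$, is uniformly bounded by $M\ge1$, and has entropy bound $H$. Suppose $0<\rho\le1$ satisfies $\int_0^\rho H^{1/2}\le n^{1/2}\rho^2$. Put*

$$e_1=\int_0^M\min\{1,H(\tau)/n\}\,d\tau,\qquad e_2=\int_0^M\tau\min\{1,H(\tau)/n\}\,d\tau,$$

$$V=\inf_{\theta\in\Theta}\|\theta-\theta_o\|^2+\rho^2+e_2 .$$

*Let $L_n$ be the loss of any fit to the whole sample, and let $C_n$ be formed from any fits to the $n$ delete-one samples. Then, for an absolute constant $c$, we have $EL_n\le cV$ and*

$$E|C_n-\bar\sigma_n^2-L_n|\le c\,(\log n)\,\big(e_1+V^{3/4}e_2^{1/4}\big).\qquad\square \tag{4.1}$$

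Here $\rho^2$ is the usual rate for least squares with noise, and $e_1$ and $e_2$ are rates for absolute and squared error without noise. Suppose $M$ is fixed and $H(\tau)$ has order $\tau^{-\alpha}$ with $0<\alpha<2$. Then $\rho^2$ has order $n^{-2/(2+\alpha)}$, while $e_1=O(n^{-1/\alpha}+n^{-1}\log n)$ and $e_2=O(n^{-1})$. The bound (4.1) is therefore polynomially smaller than $V$.

Convexity alone would not give such accuracy. Let $\mu$ put mass $1/n$ on each of $d$ points, where $1\ll d\le n/2$, and let the target at these points be a fair coin. Put the remaining mass on a point where the target is zero. Let $\Theta$ contain all $[0,1]$-valued functions vanishing at that point. At unvisited points, let each fit equal the parity of the sum of its training targets.

About $d/e$ points are visited exactly once. Their delete-one errors are all zero or all one, according to the parity of the full sample, while $L_n$ and $\bar\sigma_n^2$ do not depend on their targets. The error of cross-validation thus has order $d/n$, as does the loss.

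For optimality we need an entropy bound and a condition ensuring that its exponent is attained. Fix a smooth $\phi:\mathbb R^r\to[0,1]$ that has compact support in $(0,1)^r$ and equals one on $[1/4,3/4]^r$. For $D\in\mathbb N$ put $\phi_j(x)=\phi(Dx-j)$, $j\in\{0,\dots,D-1\}^r$.

ASSUMPTION B.1. *$K$ is a convex separable class of functions on $[0,1]^r$ that contains $0$ and is uniformly bounded by one. There are $0<\alpha<2$ and $c_1,c_2>0$ such that:*

(i) *for every $n\ge2$, the function $1+c_1\tau^{-\alpha}\log n$ is an entropy bound for $K$;*

(ii) *for every $D$ and every choice of signs, $c_2D^{-r/\alpha}\sum_j\pm\phi_j$ can be approximated arbitrarily well on any finite set by members of $K$.* □

THEOREM 4.2. *Suppose Assumption B.1 holds. In the definitions and assumptions of section 3, replace $T(\psi,\Delta)$ by $\Delta K$ and the exponent $r/(2r+2)$ by $\alpha/4$, and put $\rho_n^2(\Delta)=(\Delta^\alpha n^{-1}\log n)^{2/(2+\alpha)}$.*

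(a) *Given Assumptions A.1–A.3, conclusion (3.2) holds. Also, $\rho_n(\bar\Delta_n)\to0$, and $EL_n(\Delta)\le c[A(\Delta)+\rho_n^2(\Delta)]$ for $1\le\Delta\le\bar\Delta_n$ and all large $n$.*

(b) *Given Assumptions A.1–A.4, conclusion (3.3) holds.* □

For example, Hölder balls of order $s>r/2$ satisfy Assumption B.1 with $\alpha=r/s$ (Kolmogorov & Tihomirov, 1961). The next lemma covers networks. Both parts are essentially known (Ma, Siegel, & Xu, 2022; Mao, Siegel, & Xu, 2024), and we include short proofs. We write $\|\cdot\|_{(k)}$ for the $L^2$ Sobolev norm of order $k$ on $\mathbb R^r$.

LEMMA 4.3. *Let $\psi$ be a continuous squashing function.*

(a) *There is a constant $c=c(r)$ with the following property. If $g$ is smooth with compact support and $\Delta\ge c\,\|g\|_{(0)}^{1/2}\|g\|_{(r+1)}^{1/2}$, then $g$ lies in the $L^2(\nu)$ closure of $T(\psi,\Delta)$ for every probability measure $\nu$ on $[0,1]^r$.*

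(b) *$K=T(\psi,1)$ satisfies Assumption B.1 with $\alpha=2r/(r+1)$.* □

## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Under Assumptions A.1–A.4, delete-one cross-validation estimates the loss of every candidate network with vanishing relative error, up to a common additive term. It therefore selects a weight bound asymptotically as good as the best on the grid, whatever the regression function. The argument uses convexity and the gap between noisy and noiseless learning rates, so it applies to other constrained least squares estimators as well.

Several questions are not settled here. Our proof needs independence and does not cover White's mixing processes. It does not apply to cross-validation of the number of hidden units, because networks of a fixed width do not form a convex class. The benchmark is a grid with a prescribed upper end, and we make no claim about the best bound in a continuum. Finally, each candidate requires $n$ nearly exact fits. It would be useful to know which cheaper approximations to those fits preserve (3.3).

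## MATHEMATICAL APPENDIX

The letter $c$ denotes a finite constant that may change from line to line. It is absolute in Lemmas A.1–A.3 and in the proof of Theorem 4.1. Elsewhere it does not depend on $n$, $\Delta$ or $U$.

*Proof of Theorem 3.2.* Lemma 4.3(b) and Theorem 4.2(a) give (3.2). Since $A\le1$ and $\rho_n(\bar\Delta_n)\to0$, it follows that $L_n(\hat\Delta_n)\le L_n(\max G_n)+o_p(1)$. Now $\max G_n\ge\bar\Delta_n/e\to\infty$. Also $A(\Delta)\to0$ as $\Delta\to\infty$, by Lemma 4.3(a) and the density of smooth functions in $L^2(\mu)$. The bound on $EL_n(\Delta)$ in Theorem 4.2(a) completes the proof. □

*Proof of Theorem 3.3.* Apply Lemma 4.3(b) and Theorem 4.2(b). □

*Proof of Corollary 3.4.* If $1\le\Delta_n\le\bar\Delta_n/e$, the grid has a point in $[\Delta_n,e\Delta_n]$. Theorems 3.3 and 4.2(a) then give
$$L_n(\hat\Delta_n)=O_p\big(A(\Delta_n)+\rho_n^2(\Delta_n)\big).$$
A constant $\Delta_n$ proves (i).

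For (ii), extend $\theta_o$ to a compactly supported Hölder function on $\mathbb R^r$. Let $g_h$ be its convolution, at scale $h=2^{-k}$, with a smooth compactly supported kernel that reproduces polynomials of degree at most $s$. Taylor's theorem gives
$$\sup|g_h-\theta_o|\le ch^s,\qquad\|g_h\|_{(r+1)}\le ch^{s-r-1}.$$
Apply Lemma 4.3(a) to $g_1$ and to the successive differences $g_h-g_{2h}$, and sum the geometric series of weight bounds. This gives $A(ch^{s-(r+1)/2})\le ch^{2s}$.

Take $h$ of order $(\log n/n)^{1/(2s+r)}$ and $\Delta_n=ch^{s-(r+1)/2}$. Then $\rho_n^2(\Delta_n)$ has order $h^{2s}$. This $\Delta_n$ is eventually below $\bar\Delta_n/e$, because $(r+1-2s)/(4s+2r)<r/(2r+2)$ when $s>1/2$. □

The proof of Theorem 4.1 uses three lemmas, each under the hypotheses of that theorem. Let $\mu_S$ be the empirical distribution of the inputs in $S$, let $\|\cdot\|_S$ be the norm of $L^2(\mu_S)$, and put
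$$\langle\varepsilon,g\rangle_S=|S|^{-1}\sum_{t\in S}\varepsilon_tg(X_t).$$
The subscript $n$ refers to the whole sample. Because $H\ge1$,

$$\rho^2\ge1/n,\qquad e_2\ge M^2/(2n). \tag{A.1}$$

A fit to any $S$ exists: take the first member of the countable subset of $\Theta$ that meets the tolerance.

LEMMA A.1. *Let $|S|\ge n/2$. There are random variables $R_1,R_2\ge0$, depending only on the inputs in $S$, with $ER_1\le9e_1$ and $ER_2\le18e_2$, such that every $u\in\Theta-\Theta$ satisfies*

$$\|u\|^2\le50(\|u\|_S^2+R_2),\qquad\|u\|_S^2\le50(\|u\|^2+R_2). \tag{A.2}$$

*Further, for every $m\ge1$ we can write $u=u_1+u_2$ with*

$$m^{-1/2}\|u_1\|+\int|u_2|\,d\mu\le18\,(m^{-1/2}\|u\|_S+R_1).\qquad\square \tag{A.3}$$

*Proof.* We begin with a standard symmetrization argument for relative deviations. With suprema over $u\in\Theta-\Theta$, define

$$\xi(\tau)=\sup_u\{\mu(|u|>5\tau)-2\mu_S(|u|>\tau)\},$$
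$$\xi'(\tau)=\sup_u\{\mu_S(|u|>5\tau)-2\mu(|u|>\tau)\}.$$

Both lie in $[0,1]$ and vanish for $\tau\ge M$. Let $X_t^*$, $t\in S$, be an independent copy of the inputs. By Jensen's inequality and symmetry, both means are at most

$$E\sup_u|S|^{-1}\sum_{t\in S}\big[1\{|u(X_t^*)|>5\tau\}-2\cdot1\{|u(X_t)|>\tau\}\big].$$

This expectation is unchanged if each pair $(X_t,X_t^*)$ is swapped independently with probability one half. Condition on the pairs before swapping. On these inputs, $\Theta-\Theta$ is covered by at most $e^{2H(\tau)}$ balls of radius $2\tau$. If $u$ lies in the ball with center $w$, then $v=1\{|w|>3\tau\}$ satisfies
$$1\{|u|>5\tau\}\le v\le1\{|u|>\tau\}.$$

Suppose $v$ takes the values $a,b\in\{0,1\}$ on a pair. After swapping, $v(X_t^*)-2v(X_t)$ equals $-(a+b)/2\pm3(a-b)/2$ with a fair sign. Its moment generating function at $4/9$ is at most
$$\exp\{\tfrac29[(a-b)^2-(a+b)]\}\le1.$$
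The expected maximum of the sums over the centers is therefore at most $(9/4)\cdot2H(\tau)$. Hence $E\xi(\tau)$ and $E\xi'(\tau)$ are at most $9\min\{1,H(\tau)/n\}$.

Put $R_1=\int_0^M\xi\,d\tau$ and $R_2=\int_0^M\tau(\xi+\xi')\,d\tau$. The identity $\|u\|^2=50\int_0^\infty\tau\mu(|u|>5\tau)\,d\tau$ and its analog for $\mu_S$ give (A.2).

For (A.3), let $\kappa=m^{1/2}\|u\|_S$ and let $u_1$ be $u$ truncated to $[-5\kappa,5\kappa]$. Then

$$\|u_1\|^2=50\int_0^\kappa\tau\mu(|u|>5\tau)\,d\tau\le50(\|u\|_S^2+\kappa R_1)\le50\,m\,(m^{-1/2}\|u\|_S+R_1)^2.$$

Chebyshev's inequality for $\mu_S$ gives

$$\int|u_2|\,d\mu=5\int_\kappa^\infty\mu(|u|>5\tau)\,d\tau\le10\,m^{-1/2}\|u\|_S+5R_1 .$$

Both bounds also hold when $\kappa=0$. Together they give (A.3). □

The next lemma collects standard bounds for least squares. With suprema over $g\in(\Theta-\theta_o)\cup\{0\}$, define

$$\Xi_S(\tau)=\sup_{\|g\|_S\le\tau}|\langle\varepsilon,g\rangle_S|,\qquad W_S=\sup_g\{4\langle\varepsilon,g\rangle_S-\|g\|_S^2\}.$$

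LEMMA A.2. *Let $|S|\ge n/2$ and let $\hat\theta_S$ be a fit to $S$. Then*

$$(E\,\Xi_S(\tau)^3)^{1/3}\le cn^{-1/2}\int_0^\tau H^{1/2},\qquad EW_S\le c\rho^2,\qquad E\|\hat\theta_S-\theta_o\|^2\le cV.\qquad\square$$

*Proof.* Given the inputs, the errors are independent, centered and bounded by one. By Hoeffding's inequality, $|S|^{1/2}\langle\varepsilon,g\rangle_S$ has sub-Gaussian increments for $\|\cdot\|_S$. Dudley's inequality bounds the sub-Gaussian norm of the oscillation of such a process by a constant times its entropy integral (van der Vaart & Wellner, 1996, Corollary 2.2.5). This is the first assertion.

Since $H$ is nonincreasing, the first bound is at most $c\rho\tau$ for $\tau\ge\rho$. Moreover,

$$W_S\le4\,\Xi_S(\rho)+\sum_{j\ge1}\big(4\,\Xi_S(2^j\rho)-4^{j-1}\rho^2\big)_+ .$$

By the inequality $(z-b)_+\le z^3/b^2$ for $z\ge0$ and $b>0$, the $j$th summand has mean at most $c2^{-j}\rho^2$. This proves the second assertion.

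Choose a nonrandom $\theta_*\in\Theta$ such that $g_*=\theta_*-\theta_o$ has $\|g_*\|^2\le V$. For $\hat g=\hat\theta_S-\theta_o$,

$$\tfrac12\|\hat g\|_S^2-\tfrac12W_S\le\|\hat g\|_S^2-2\langle\varepsilon,\hat g\rangle_S\le\|g_*\|_S^2-2\langle\varepsilon,g_*\rangle_S+n^{-2}.$$

Taking expectations gives $E\|\hat g\|_S^2\le cV$, and hence $E\|\hat\theta_S-\theta_*\|_S^2\le cV$. The third assertion now follows from (A.2). □

LEMMA A.3. *Let $S'\subset S$, with $|S'|\ge n/2$ and $|S\setminus S'|=m\ge1$. Any fits to $S$ and $S'$ satisfy*

$$E\|\hat\theta_S-\hat\theta_{S'}\|_{S'}^2\le c\,mV/n,\qquad E\|\hat\theta_S-\hat\theta_{S'}\|^2\le c\,(mV/n+e_2).\qquad\square$$

*Proof.* Put $B=S\setminus S'$ and $\sigma^2=E\varepsilon_t^2$. The midpoint of the two fits belongs to $\Theta$, so its value of $Q_{S'}$ is at least $Q_{S'}(\hat\theta_{S'})-n^{-2}$. The parallelogram identity, followed by $Q_S(\hat\theta_S)\le Q_S(\hat\theta_{S'})+n^{-2}$, gives

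$$\begin{aligned}|S'|\,\|\hat\theta_S-\hat\theta_{S'}\|_{S'}^2&\le2[Q_{S'}(\hat\theta_S)-Q_{S'}(\hat\theta_{S'})]+4n^{-2}\\&\le2[Q_B(\hat\theta_{S'})-Q_B(\hat\theta_S)]+6n^{-2}.\end{aligned} \tag{A.4}$$

The observations in $B$ are independent of $\hat\theta_{S'}$. Lemma A.2 therefore gives $EQ_B(\hat\theta_{S'})\le m(\sigma^2+cV)$.

To bound $EQ_B(\hat\theta_S)$ from below, let $(y_t)_{t\in S}$ be the Euclidean projection of $(Y_t)_{t\in S}$ onto the closure of $\{(\theta(X_t))_{t\in S}:\theta\in\Theta\}$. The projection is unique, so its residuals are exchangeable. Hence

$$E\sum_{t\in B}(Y_t-y_t)^2=\frac m{|S|}\,E\inf_\Theta Q_S .$$

This is at most $m$ because $0\in\Theta$. It is at least $m(\sigma^2-EW_S/2)$ by the definition of $W_S$.

Convexity also gives $\sum_{t\in S}[\hat\theta_S(X_t)-y_t]^2\le n^{-2}$. By the Cauchy–Schwarz inequality and (A.1),

$$EQ_B(\hat\theta_S)\ge m(\sigma^2-c\rho^2)-2m^{1/2}/n\ge m(\sigma^2-cV).$$

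Substitution in (A.4) proves the first assertion. The second follows from (A.2) applied to $S'$. □

*Proof of Theorem 4.1.* Lemma A.2 gives $EL_n\le cV$. It remains to treat the last two terms of (2.1).

Choose $J$ with $n/4<2^J\le n/2$. For $0\le j\le J$, let $\mathcal P_j$ partition $\{1,\dots,n\}$ into consecutive blocks of length $2^j$, the last possibly shorter. These partitions are nested, and $\mathcal P_j$ has at most $2n/2^j$ blocks.

For each set $B$ that occurs as a block, fix one fit $\hat\theta_{(B)}$ to its complement. Use the given delete-one fit whenever $B$ is a singleton. Put $g_B=\hat\theta_{(B)}-\theta_o$.

(a) *The cross term.* For $B\in\mathcal P_j$ with $j<J$, let $B^+\in\mathcal P_{j+1}$ contain $B$. Telescoping gives

$$\sum_t\varepsilon_tg_t=\sum_{j<J}\sum_{B\in\mathcal P_j}\sum_{t\in B}\varepsilon_t(g_B-g_{B^+})(X_t)+\sum_{B\in\mathcal P_J}\sum_{t\in B}\varepsilon_tg_B(X_t).$$

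Fix $B\in\mathcal P_j$ with $j<J$. Put $u=g_B-g_{B^+}$, and let $S'$ be the complement of $B^+$. The function $u$ lies in $\Theta-\Theta$ and depends only on observations outside $B$. It vanishes if $B=B^+$.

Condition on the observations outside $B$, and split $u$ by (A.3) with the set $S'$ and $m=|B|$. Since $E(\varepsilon_t|X_t)=0$ and $|\varepsilon_t|\le1$, the conditional mean of $|\sum_{t\in B}\varepsilon_tu(X_t)|$ is at most

$$|B|^{1/2}\|u_1\|+|B|\int|u_2|\,d\mu\le18\big(|B|^{1/2}\|u\|_{S'}+|B|R_1\big).$$

Both $B$ and $B^+\setminus B$ have at most $2^j$ elements. By Lemmas A.1 and A.3, the unconditional mean is at most $c2^j[(V/n)^{1/2}+e_1]$.

By Lemma A.2, each of the at most four blocks of $\mathcal P_J$ contributes at most $c(nV)^{1/2}$ in absolute mean. Summing over blocks and levels gives

$$E\Big|n^{-1}\sum_t\varepsilon_tg_t\Big|\le c\,(\log n)\,[(V/n)^{1/2}+e_1]. \tag{A.5}$$

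(b) *The square term.* Fix $m=2^j$ with $j\le J$, and put

$$F=n^{-1}\sum_tg_t^2,\qquad F'=\sum_{B\in\mathcal P_j}\frac{|B|}n\|g_B\|_B^2 .$$

For $t\in B$, neither $g_{\{t\}}$ nor $g_B$ depends on observation $t$. The triangle inequality in $\mathbb R^n$ and Lemma A.3 therefore give

$$E(\sqrt F-\sqrt{F'})^2\le n^{-1}\sum_{B\in\mathcal P_j}\sum_{t\in B}E\|g_{\{t\}}-g_B\|^2\le c\,(mV/n+e_2).$$

Let $\hat\theta_n$ be the fit to the whole sample. The triangle inequality also gives

$$(\sqrt{F'}-\sqrt{L_n})^2\le2\sum_{B\in\mathcal P_j}\frac{|B|}n\Big[(\|g_B\|_B-\|g_B\|)^2+\|\hat\theta_{(B)}-\hat\theta_n\|^2\Big].$$

For a nonrandom $g$ with $|g|\le2M$ and $\|g\|>0$,
$$E(\|g\|_B-\|g\|)^2\le\mathrm{var}(\|g\|_B^2)/\|g\|^2\le4M^2/|B|.$$
The left side is zero if $\|g\|=0$. Apply this conditionally to $g_B$, and use Lemma A.3 and (A.1). We obtain

$$E(\sqrt F-\sqrt{L_n})^2\le c\,(mV/n+M^2/m+e_2)\le c\,(mV/n+ne_2/m).$$

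Because $e_2\le V\le2+e_2$ and $e_2\ge1/(2n)$, the number $n(e_2/V)^{1/2}$ lies in $[1,n]$. We can thus choose $j\le J$ with $m\le n(e_2/V)^{1/2}<4m$. The last bound becomes $c(Ve_2)^{1/2}$. Since $EF$ and $EL_n$ are at most $cV$, the Cauchy–Schwarz inequality gives

$$E|F-L_n|\le cV^{3/4}e_2^{1/4}. \tag{A.6}$$

Finally, $(V/n)^{1/2}\le(2Ve_2)^{1/2}\le2V^{3/4}e_2^{1/4}$. Inserting (A.5) and (A.6) in (2.1) proves (4.1). □

*Proof of Theorem 4.2.* Write $\ell=\log n$ and $\rho_n=\rho_n(\Delta)$. All bounds below hold for large $n$, uniformly in $1\le\Delta\le\bar\Delta_n$. In this range,

$$n^{-2/(2+\alpha)}\le\rho_n^2\le\ell\,n^{-(2-\alpha)/2}. \tag{A.7}$$

The grid has at most $\ell^{k_0+1}$ points.

(a) Take $\Theta=\Delta K$, $M=\Delta$ and $H(\tau)=1+c_1\ell(\Delta/\tau)^\alpha$. For $z>0$, integration gives

$$n^{-1/2}\int_0^{z\rho_n}H^{1/2}\le c\rho_n^2\,(z+z^{1-\alpha/2}). \tag{A.8}$$

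Theorem 4.1 therefore applies with $\rho$ a large constant multiple of $\rho_n$. Integration also gives
$$e_2\le c\ell\Delta^2/n,\qquad e_1\le c\ell^2(\Delta n^{-1/\alpha}+\Delta^2/n).$$
Now

$$\frac{\Delta^2/n}{\rho_n^2}\le(\Delta n^{-\alpha/4})^{4/(2+\alpha)},\qquad\frac{\Delta n^{-1/\alpha}}{\rho_n^2}\le(\Delta n^{-1/\alpha})^{(2-\alpha)/(2+\alpha)}.$$

Both bounds are negligible by Assumption A.3, since $1/\alpha>\alpha/4$. Thus $e_1/\rho_n^2$ and $e_2/\rho_n^2$ are negligible, and $V\le c[A(\Delta)+\rho_n^2]$. This gives the bound on $EL_n(\Delta)$.

By (4.1), the ratio in (3.2) at a given $\Delta$ has mean at most
$$c\ell\,[e_1/\rho_n^2+(e_2/\rho_n^2)^{1/4}],$$
which is negligible. Conditioning on $U$ and summing over the grid proves (3.2).

(b) We shall find $k$ such that, with $b=\ell^{-k}$,

$$P\big[L_n(\Delta)\ge b^2\rho_n^2(\Delta)/3\ \text{ for all }\Delta\in G_n\big]\to1. \tag{A.9}$$

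Since $L_n(\Delta)\ge A(\Delta)$, the denominator in (3.2) is at most $4b^{-2}L_n(\Delta)$ on this event. The first limit in (3.3) then follows from (3.2). If the maximum in that limit equals $\lambda<1$, the definition of $\hat\Delta_n$ gives
$$(1-\lambda)L_n(\hat\Delta_n)\le(1+\lambda)\min_{G_n}L_n,$$
which proves the second limit. We establish (A.9) in three steps.

*Step 1: the grid avoids sharp drops of $A$.* Put $\eta=\delta_n/\ell^2$ and $\eta'=-\log(1-\eta)$. The function $f(x)=\log[A(e^x)+1/n]$ is nonincreasing on $\mathbb R$, with values in $[-\ell,\log2]$. Hence
$$\int[f(x-\eta')-f(x)]\,dx\le\eta'\log(2n).$$
The integrand exceeds $\log2$ on a set of measure at most $c\eta\ell$. The uniformly shifted lattice $\{(j+U)\delta_n\}$ meets that set with probability at most $c\eta\ell/\delta_n=c/\ell$. With probability tending to one, therefore,

$$A((1-\eta)\Delta)\le2A(\Delta)+1/n\qquad\text{for all }\Delta\in G_n. \tag{A.10}$$

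Condition on a value of $U$ for which (A.10) holds, and fix $\Delta\in G_n$. If $A(\Delta)\ge b^2\rho_n^2/3$, the inequality in (A.9) is automatic. Otherwise (A.7) and (A.10) give $A((1-\eta)\Delta)\le b^2\rho_n^2$. In that case choose a nonrandom $\theta_*\in(1-\eta)\Delta K$ such that $g_*=\theta_*-\theta_o$ satisfies $\|g_*\|^2\le2b^2\rho_n^2$.

*Step 2: the spare weight can fit noise.* Let $D$ be the largest integer with
$$d=D^r\le(\eta^2\Delta^2n)^{\alpha/(2+\alpha)}.$$
Then $d$ grows at least as a power of $n$, and $\eta\rho_n^2/(c\ell)\le d/n\le\rho_n^2$.

Put $v_j=E[\varepsilon_t^2\phi_j(X_t)^2]$. By Assumption A.4(i), the measure $\mathrm{var}(Y_t|X_t=x)\mu(dx)$ dominates a positive multiple of Lebesgue measure on some set $\Gamma$ of positive volume.

The averages of $1_\Gamma$ over the cubes of side $1/D$ converge to $1_\Gamma$ in $L^1$. So, for large $D$, a fixed positive fraction of these cubes have more than $1-2^{-r-1}$ of their volume in $\Gamma$. On each cube, $\phi_j$ equals one on a fraction $2^{-r}$ of the volume. Hence $v_j\ge1/(cd)$ for a fixed positive fraction of the indices $j$, and $nv_j\ge1$ for these indices.

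For such $j$, the sum $n\langle\varepsilon,\phi_j\rangle_n$ has second moment $nv_j$ and fourth moment at most $4(nv_j)^2$. By Hölder's inequality, its absolute mean is at least $(nv_j)^{1/2}/2$. Therefore $N=\sum_j|\langle\varepsilon,\phi_j\rangle_n|$ satisfies

$$EN\ge4a,\qquad a=c_3(d/n)^{1/2},$$

for a constant $c_3$ with $0<c_3\le c_2$.

Changing one observation changes $N$ by at most $2/n$. The Efron–Stein inequality gives $\mathrm{var}(N)\le2/n$, and so

$$P[N<2a]\le c/d. \tag{A.11}$$

Let $w=a\sum_j\pm\phi_j$, with signs chosen so that $\langle\varepsilon,w\rangle_n=aN$. Then $|w|\le a$, and the choice of $d$ gives $a\le\eta\Delta c_2d^{-1/\alpha}$. By Assumption B.1(ii) and convexity, $\theta_*+w$ can be approximated arbitrarily well at the sample inputs by members of $\Delta K$.

*Step 3: fitting that much noise incurs loss.* Put $\hat g=\hat\theta_n^\Delta-\theta_o$. Comparing the fit with $\theta_*+w$ gives

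$$-2\langle\varepsilon,\hat g\rangle_n\le2\|g_*\|_n^2+2a^2-2\langle\varepsilon,g_*\rangle_n-2aN+n^{-3}.$$

On the event $N\ge2a$ it follows that

$$2\langle\varepsilon,\hat g\rangle_n+2\|g_*\|_n^2+2|\langle\varepsilon,g_*\rangle_n|\ge a^2\ge\eta\rho_n^2/(c\ell). \tag{A.12}$$

Suppose also that $L_n(\Delta)\le b^2\rho_n^2$. Applying the second inequality in (A.2) to $\hat\theta_n^\Delta-\theta_*$ gives
$$\|\hat g\|_n^2\le c\,(b^2\rho_n^2+R_2+\|g_*\|_n^2).$$
By Markov's inequality, the right side exceeds $b\rho_n^2$ with probability at most $c[b+e_2/(b\rho_n^2)]$. When it does not, the left side of (A.12) is at most

$$2\,\Xi_n(b^{1/2}\rho_n)+2\|g_*\|_n^2+2|\langle\varepsilon,g_*\rangle_n| .$$

This variable has mean at most $cb^{(2-\alpha)/4}\rho_n^2$, by Lemma A.2, (A.8) and the bound $E|\langle\varepsilon,g_*\rangle_n|\le n^{-1/2}\|g_*\|$. Markov's inequality, (A.11) and (A.12) now yield

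$$P[L_n(\Delta)\le b^2\rho_n^2]\le c\Big[\frac1d+\frac{e_2}{b\rho_n^2}+\frac\ell\eta\,b^{(2-\alpha)/4}\Big].$$

The first two terms are negligible for every fixed $k$. Since $\ell/\eta\le\ell^{k_0+3}$, the third is $o(\ell^{-k_0-1})$ once $k$ is large enough. Summing over the grid proves (A.9). □

*Proof of Lemma 4.3.* (a) Let $\mathcal Fg$ be the Fourier transform of $g$. Fourier inversion in polar coordinates gives $g(x)=\int g_\omega(\omega'x)\,d\omega$, where the integral is over the unit sphere and

$$g_\omega(z)=\tfrac12(2\pi)^{-r}\int_{\mathbb R}\mathcal Fg(\lambda\omega)\,|\lambda|^{r-1}e^{i\lambda z}\,d\lambda$$

is real and smooth. For $|z|\le\sqrt r$,

$$g_\omega(z)=g_\omega(-\sqrt r)+\int_{-\sqrt r}^{\sqrt r}1\{z\ge y\}\,\frac{dg_\omega}{dy}(y)\,dy .$$

The total mass of this representation is at most a constant times the first order Sobolev norm of $g_\omega$ on $\mathbb R$. So $g$ is, on the cube, a signed mixture of indicators of closed half-spaces. By the Cauchy–Schwarz inequality and Plancherel's theorem, the squared total mass of the mixture is at most

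$$c\int|\mathcal Fg(\zeta)|^2|\zeta|^{r-1}(1+|\zeta|^2)\,d\zeta\le c\,\|g\|_{(0)}\|g\|_{(r+1)} .$$

Sampling from the mixture approximates $g$ in $L^2(\nu)$ by finite combinations of no greater mass. Each indicator $1\{\omega'x\ge y\}$ is the bounded pointwise limit of $\psi(k(\omega'x-y)+\sqrt k)$ as $k\to\infty$. This proves (a).

(b) The class $T(\psi,1)$ is convex, contains zero and is bounded by one. Networks with rational weights show that it is separable. The function $\sum_j\pm\phi_j$ has $\|\cdot\|_{(0)}\le1$ and $\|\cdot\|_{(r+1)}\le cD^{r+1}$. Since $r/\alpha=(r+1)/2$, part (a) gives Assumption B.1(ii).

For B.1(i) it suffices to treat $\tau\le1$. Fix $2n$ inputs. Because $\psi(z)=\int1\{z\ge y\}\,d\psi(y)$, each member of $K$ agrees at these inputs with a difference of two convex combinations of half-space indicators. The constants zero and one count as such indicators. Each convex combination is, to any accuracy, an average of $m=2^k$ indicators for some large $k$.

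We use a theorem of Matoušek (1995). Suppose a family of subsets of an $m$-point set induces $O(p^r)$ subsets on any $p$ of the points, where $r>1$. Then the points can be colored with two colors so that the color counts in every member of the family differ by $O(m^{1/2-1/(2r)})$.

Take the $m$ half-spaces as the points. Let the family consist of the whole collection and, for each $x$, the half-spaces containing $x$. The hypothesis holds because $p$ half-spaces in $\mathbb R^r$ produce $O(p^r)$ membership patterns. For $r=1$ the conclusion follows directly, by alternating colors in threshold order within each orientation.

Recolor $O(m^{1/2-1/(2r)})$ points so that the two color classes have equal size, and retain one class. The average changes by at most $cm^{-1/2-1/(2r)}=cm^{-1/\alpha}$ at every $x$. Under repeated halving these errors form a geometric series. Each convex combination is therefore within $\tau/2$ of an average of $m_\tau\le c\tau^{-\alpha}$ indicators, where $m_\tau$ depends only on $\tau$ and $r$.

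Half-spaces induce at most $cn^r$ patterns on $2n$ inputs. There are thus at most $(cn^r)^{2m_\tau}$ differences of such averages, which proves B.1(i). □
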